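# The critical load of multiclass fluid networks cannot be approximated within a factor sublinear in the number of stations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiclass fluid network with $J$ stations is stable under all work-conserving policies if every station has load below $1/J$, and unstable if some station has load one. For two stations, Bertsimas, Gamarnik and Tsitsiklis gave a linear program that decides stability exactly. We show that, for general networks with proportional routing, no algorithm improves on the elementary bounds by more than a constant factor in the worst case. There is an absolute constant $\Lambda$ such that, for every fixed $J>\Lambda$, no algorithm that halts on all inputs separates the networks that are stable at every load below one from those that have a linearly divergent trajectory at every load in $[\Lambda/J,1)$. The analogous statement holds for Markovian queueing networks. For the same values of $J$, we construct a network that is stable at every load below one but has no convex Lyapunov function at any load in $[\Lambda/J,1)$. We also construct a network that is unstable throughout this range but has no nonzero periodic trajectory there.

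## 1 Introduction

The examples of Kumar and Seidman [17] and Rybko and Stolyar [18] show that a work-conserving policy can destabilize a multiclass network in which no station is overloaded. It is therefore natural to ask for the *critical load*, up to which a given network is stable under all work-conserving policies. The question is usually posed for the fluid model, whose stability implies that of the stochastic network (Dai [6], Stolyar [19], Chen [5]). Kumar and Meyn [16], Dai and Weiss [9], and Down and Meyn [10] obtained sufficient conditions from quadratic and piecewise linear Lyapunov functions.

For two stations, Bertsimas, Gamarnik and Tsitsiklis [2] proved three things: a linear program decides stability, every stable network has a convex piecewise linear Lyapunov function, and every unstable network with load below one has a periodic trajectory. Dai and Vande Vate [8] made the conditions explicit for deterministic routes. For more stations, the authors of [2] proposed a linear program and conjectured that it is exact. They also asked whether convex Lyapunov functions of any kind determine the stability region. Dai, Hasenbein and Vande Vate [7] refuted the conjecture with a three-station example. Zhao, Gurvich and Hasenbein [20] describe the general problem as open and treat a restricted family of policies.

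Undecidability is known for several related questions. These include stability under particular scheduling policies (Gamarnik [11], Gamarnik and Katz [13]), stability of piecewise affine maps (Blondel, Bournez, Koiran and Tsitsiklis [3]), and attractivity of the fluid equation of certain Hawkes processes (Baeumer and Kresin [1]). However, undecidability of an exact question does not rule out a good test, since the hard instances may all lie on the boundary of the stability region. One might still hope to compute the critical load to within one percent, or within a factor of two. We show that this is impossible.

Our results are as follows. They concern every fixed number of stations $J>\Lambda$, where $\Lambda$ is an absolute constant that we have not tried to make small. The networks have proportional routing and finite service rates, and the load is varied by scaling the arrival rates.

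1. We prove, in Section 5, that no decidable property separates the networks that are stable at all loads below one from those that are divergent at all loads in $[\Lambda/J,1)$. The critical load always lies in $[1/J,1]$, and no algorithm can always enclose it in an interval whose endpoints have ratio less than $J/\Lambda$. In particular, every decidable sufficient condition, and every decidable necessary condition, is off by a factor of order $J$ on some network. The separation result extends to Markovian networks.

2. We answer, in Section 6, the question of [2] on convex Lyapunov functions. They can underestimate the critical load by a factor $J/\Lambda$, whereas the total workload never loses more than a factor $J$.

3. We show, also in Section 6, that a network can be unstable at all loads in $[\Lambda/J,1)$ without having a nonzero periodic trajectory at any of them.

All three results come from one construction, given in Sections 3 and 4. A pulse of fluid travels around a ring and carries out a computation. The ring is fed through single-class stations that cap its input rates, so raising the load does not help the pulse to survive. The pulse needs only a bounded number of these stations at a time, so a load of order $1/J$ already supplies it fully.

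Several ingredients are borrowed. The pulse is propagated by the mechanism of [17, 18]. That slower service can stabilize a network is known from [7]. We cut trajectories at emptying times, as in [2], and trace busy periods backwards, as in network calculus [4]. The encoding of stacks by real numbers is standard, and its combination with Hooper's theorem [14] follows [3].

## 2 Notation

We use the model $(\alpha,\mu,P,C)$ of [2], with $J$ stations. Class $k$ has external arrival rate $\alpha_k$ and service time $1/\mu_k\in(0,\infty)$. The routing matrix $P$ is substochastic with spectral radius less than one, and $C$ is the station–class incidence matrix. If $T_k(t)$ is the time given to class $k$ during $[0,t]$, the queue lengths are

$$Q(t)=Q(0)+\alpha t+(P'-I)\,\mathrm{diag}(\mu)\,T(t).$$

The allocation $T$ is *feasible* if $T(0)=0$, each $T_k$ is nondecreasing, no station works at a total rate above one, and $Q(t)\ge0$. It is *work-conserving* if, in addition, each station works at rate one while it is nonempty. We write $|\cdot|$ for the $\ell_1$ norm.

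The network is *stable* if every work-conserving trajectory is zero from some time on. It is *divergent* if some work-conserving trajectory has $\liminf_{t\to\infty}|Q(t)|/t>0$. A *Lyapunov function* is a continuous function $\Phi$ on the nonnegative orthant, with bounded sublevel sets, such that $\Phi(Q(t))<\Phi(Q(0))$ for all $t>0$ and all work-conserving trajectories with $Q(0)\ne0$.

The traffic intensities are $\rho=C\,\mathrm{diag}(\mu)^{-1}(I-P')^{-1}\alpha$, and the *load* is $\max_j\rho_j$. We assume $\alpha\neq0$. The network *at load $\theta$* is obtained by multiplying $\alpha$ by the appropriate scalar. The *critical load* $\theta^*$ is the supremum of the loads at which the network is stable. The following bounds are well known.

**Proposition 1** *We have $1/J\le\theta^*\le1$. At loads below $1/J$ there is a linear Lyapunov function.*

**Proof:** While the network is nonempty, the total remaining service time of its contents decreases at a rate of at least $1-\sum_j\rho_j$. If $\rho_j\ge1$, the remaining work for station $j$ never decreases. □

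The next lemma lets us construct trajectories while following only part of the fluid. Related constructions appear in [5, 12].

**Lemma 1** *Let $\bar T$ be a feasible allocation on $[0,\tau]$, with trajectory $\bar Q$. Let $S$ be a set of stations that never idle under $\bar T$. Then there is a work-conserving trajectory $Q$ with $Q(0)=\bar Q(0)$ and $Q_k\ge\bar Q_k$ on $[0,\tau]$ for every class $k$ served in $S$.*

**Proof:** Consider the feasible allocations $T\ge\bar T$ that agree with $\bar T$ on the classes served in $S$. They satisfy the asserted inequalities and form a compact set in the uniform topology. Choose one that maximizes $\sum_k\int_0^\tau T_k(t)\,dt$.

Suppose that it is not work-conserving. Then there are a class $k$, served outside $S$, and an interval $[t_1,t_2]$ on which $Q_k\ge\delta>0$ and the station of $k$ has positive idle time. Let $\iota(t)$ be the smaller of $\delta/\mu_k$ and the idle time of that station in $[t_1,t]$. Replace $T_k$ by $T_k+\iota$ on $[t_1,t_2]$, and by $\max\{T_k(t),T_k(t_2)+\iota(t_2)\}$ afterwards.

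Capacities are respected, and the other queues can only increase. Queue $k$ is nonnegative on $[t_1,t_2]$. At any later time, either its cumulative service is unchanged or it has not been served since $t_2$, so it is nonnegative then as well. This contradicts maximality. □

## 3 Transition systems

In this section we describe the computations that our networks will perform.

A *transition system* $\mathcal S$ consists of finitely many rational linear equations in a vector $z$, a list of pairs of coordinates, and two disjoint blocks of coordinates $z^-$ and $z^+$ of equal size. A *step* is a nonnegative solution of the equations in which each listed pair has minimum zero. We require all coordinates of a step to be at most one. The *size* of $\mathcal S$ is its total number of coordinates, equations and pairs.

A *path* is a sequence of steps with $z^-_{\nu+1}=z^+_\nu$. A *loop* is a path $z_1,\dots,z_m$, with $m\geq1$, such that $z_1^-=z_m^+=0$. The system is *mortal* if it has no infinite path. A mortal system has no loop.

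Any relation between $z^-$ and $z^+$ that is a finite union of rational polytopes in the unit cube can be represented in this form. Add selectors $\chi_i$ with sum one, and list all pairs of selectors. Scale each inequality $f\le0$ of polytope $i$ so that $|f|\le1/2$ on the cube, and replace it by $f+\text{slack}=(1-\chi_i)/2$. Impose the bounds of the cube with further slacks. The resulting size depends only on the dimension and on the numbers of polytopes and inequalities.

### 3.1 Mortal systems and systems with a loop

We use the reduction in Hooper's theorem [14] (see also [3]). Given a Turing machine, one can compute a second machine that has an infinite computation, from some state and some infinite tape contents, if and only if the first machine does not halt on the blank tape.

**Proposition 2** *From a Turing machine $\mathcal M$ one can compute a transition system, of size bounded by an absolute constant, with the following properties. If $\mathcal M$ halts on the blank tape with output 0, the system is mortal. If it halts with output 1, the system has a loop.*

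**Proof:** By Hooper's theorem, compute a machine $\mathcal H$ that has an infinite computation if and only if $\mathcal M$ does not halt with output 0.

Represent a stack over the letters $0,\dots,g-1$ by a number $y\in[0,1]$. Pushing $i$ replaces $y$ by $(y+2i)/(2g-1)$. Popping $i$ is the inverse map and is allowed only on the image of this push. The images are disjoint, so a pushed letter can only be popped as itself.

Give each of $\mathcal H$ and $\mathcal M$ three binary stacks, for its state and the two halves of its tape. Use codes of fixed length, with the blank and the initial state of $\mathcal M$ coded by zeros. A move of a machine pops a state, a scanned symbol and its left neighbor, and pushes their replacements.

For every pair consisting of a move of $\mathcal H$ and a move of $\mathcal M$, write a rule: the command `try`, the pops and pushes of both moves, and the command `end`. Write one more rule: `try`, the pops of the state in which $\mathcal M$ halts with output 1, and `stop`. Concatenate the rules into a text, of length $l$ say. The set of commands does not depend on $\mathcal M$. Number them from 1 and pad the text with zeros, so that it is a stack with a rational value.

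An ordinary state of our system consists of the six stacks, a text stack, a timer in $[0,1]$, a binary flag, and a coordinate equal to one. An ordinary transition pops a command from the text and lowers the timer by $1/l$. The command `try` sets the flag arbitrarily. The other commands have no further effect if the flag is 0. If it is 1, they act as follows:

- A push or pop is carried out.
- `end` restores the full text and sets the timer to one.
- `stop` leads to the zero vector.

From the zero vector one may move to any ordinary state with the full text, timer one, flag 0, and the stacks of $\mathcal M$ equal to zero. This relation is a union of a bounded number of polytopes, each with a bounded number of inequalities.

If $\mathcal M$ outputs 1, run it alongside an infinite computation of $\mathcal H$ until `stop` is executed. This gives a loop.

Suppose that $\mathcal M$ outputs 0, and consider an infinite path. The timer forces the text to be restored infinitely often, and between two restorations exactly one complete rule is executed. After a visit to the zero vector, $\mathcal M$ is simulated from its initial configuration, so `stop` is never executed again. Hence the path executes an infinite succession of moves of $\mathcal H$. They form a computation on the tape whose cells contain the symbols first popped from them. This contradicts the choice of $\mathcal H$. □

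### 3.2 Rewards

We want a loop to earn a reward, which will make the network diverge. In a mortal system, it must not be possible to earn rewards by small violations of the constraints.

For a sequence of nonnegative vectors $z_1,\dots,z_m$, define the *violation* $\zeta_\nu$ as the sum of the absolute residuals of the equations at $z_\nu$, the minima of the listed pairs, and, for $\nu>1$, the term $|z_\nu^--z_{\nu-1}^+|$.

Minimizing $|z_1^-|+|z_m^+|+\sum_\nu\zeta_\nu$ amounts to solving one linear program for each choice of the smaller members of the pairs. The minimum is therefore attained. After clearing denominators, each program has $O(m)$ integer rows of bounded norm. By Cramer's rule and Hadamard's inequality, we can compute from $\mathcal S$ a rational $\lambda\in(0,1/2]$ such that every positive optimal value is at least $(2\lambda)^m$. Thus, if $\mathcal S$ has no loop,

$$|z_1^-|+|z_m^+|+\sum_{\nu=1}^m\zeta_\nu\ \ge\ (2\lambda)^m. \tag{1}$$

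The *extended system* has four more nonnegative coordinates: a deposit $a$, balances $b^-$ and $b^+$, and a reward $r$. Its additional constraints are

$$r+b^+=\lambda(a+b^-),\qquad b^-_{\nu+1}=b^+_\nu .$$

We also pair $a$ with every coordinate of $z^-$, and $r$ with every coordinate of $z^+$. From now on, violations include these constraints.

Every path extends by setting the new coordinates to zero. A loop of length $m$ also has a second extension: start with balance zero, deposit 1 in the first step only, and collect $r=\lambda^m$ in the last step only. The final balance is zero.

**Lemma 2** *Suppose that $\mathcal S$ is mortal.*

*(a) There are $m_0$ and $\delta_0>0$ such that every sequence of $m_0$ nonnegative vectors has total violation at least $\delta_0$.*

*(b) Every finite sequence of vectors with coordinates in $[0,36]$ satisfies $\sum_\nu r_\nu\le36+221\sum_\nu\zeta_\nu$.*

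**Proof:** (a) The steps of $\mathcal S$ form a compact set, so for some $m_0$ there is no path of length $m_0$. The least violation of $\mathcal S$ at this length is attained, and hence positive.

(b) The balance constraints give

$$r_\nu\le36\lambda^\nu+\sum_{i\le\nu}\left(\lambda^{\nu-i+1}a_i+2\lambda^{\nu-i}\zeta_i\right).$$

Suppose that $r_\nu>\zeta_\nu$. Then $|z_\nu^+|\le\zeta_\nu$. Similarly, for each $i\le\nu$, either $a_i\le\zeta_i$ or $|z_i^-|\le\zeta_i$. In the second case, (1) gives $(2\lambda)^{\nu-i+1}\le3(\zeta_i+\dots+\zeta_\nu)$. In both cases,

$$\lambda^{\nu-i+1}a_i\le108\cdot2^{-(\nu-i+1)}(\zeta_i+\dots+\zeta_\nu).$$

Now sum over $\nu$, using $\sum_{l\ge1}l2^{-l}=2$ and including the indices with $r_\nu\le\zeta_\nu$. Each $\zeta_i$ receives a coefficient of at most $216+4+1$. □

### 3.3 Programs

We check the extended system with a periodic sequence of instructions. Its period, a *round*, has $R$ instructions. Put $d=2R$ and $\kappa=2^{-d-1}$, and let $\beta\geq0$ be a parameter. Instruction $s$ produces a number $\varphi_s\ge0$. It may refer to the previous $d-1$ numbers and to a unit $V>0$. There are four kinds.

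- *Free:* $\varphi_s$ is arbitrary.
- *Reward:* $\varphi_s$ is arbitrary, and $V$ increases by $\beta\varphi_s$.
- *Comparison of $i$ and $j$:* $\varphi_s=\kappa\max\{\varphi_{s-i}-\varphi_{s-j},0\}$.
- *Test:* $\varphi_s=0$, and an equation $\sum_{j=1}^{d-1}\psi_j\varphi_{s-j}=\psi_0V$ is required.

A round consists of the following instructions, in this order.

1. One free instruction for each coordinate of the extended system. These store the vector $Vz/4$.
2. For each listed pair, a comparison, followed by a test that the result is $\kappa$ times the first number compared. Together they say that the minimum of the pair is zero.
3. One test for each equation, and one for each coordinate of the links $z^-_\nu=z^+_{\nu-1}$ and $b^-_\nu=b^+_{\nu-1}$. A link test requires the two stored numbers to be equal.
4. A reward instruction, followed by a test that its value equals the stored value of $r$.

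Note that $R\ge8$, and that $R$ is bounded in terms of the size of $\mathcal S$. We write $\beta_s=\beta$ for reward instructions and $\beta_s=0$ otherwise.

## 4 Stability conditions for a family of ring networks

In this section we build a network from $\mathcal S$. We show that, over a wide range of loads, it is stable if and only if $\mathcal S$ is mortal.

### 4.1 The network

Let $N>3d$ be a multiple of $R$, and put

$$\eta=\frac{10^{-4}}{d},\qquad w(j)=\eta2^{-j},\qquad c(j)=\eta(2^{-j}-2^{-d}),$$

$$\gamma=1-3\sum_{j=0}^{d-1}c(j),\qquad \varepsilon=\frac{c(d-1)}{100N^2}.$$

Fix $\beta\in[0,\varepsilon]$. The network $\mathcal N(\mathcal S,N,\beta)$ has $N$ *stages*, indexed modulo $N$. Stage $s$ corresponds to instruction $s$ and has five stations, $H_s$, $L_s$, $G_s$, $A_s$ and $B_s$. Each visit described below is a separate class.

For each $i$, fluid arrives at rate $4\theta$ and visits $H_i,H_{i+1},\dots,H_{i+N-1}$, with service time $\varepsilon$ at each. We call this fluid *reserve $i$*. It is then served at $L_i$, with service time $1/4$, and splits equally into four streams.

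- Three *data streams* $p$, $q$, $o$ cross stages $i,\dots,i+d-1$ and leave. At stage $i+j$ they have *age* $j$ and are denoted $(p,j)$, $(q,j)$, $(o,j)$.
- *Clock $i$* crosses stage $i$. It then visits $G_{i+1}$ with service time $\gamma/(1+\gamma)$, visits $H_{i+1}$ with service time $3/4$, and leaves.

Thus $3d+1$ streams cross each stage, and sums over $k$ will range over these streams.

A stream $k$ *crosses* stage $s$ as follows. It is served at $G_s$, with service time $h_k/(1+\gamma)$. A fraction $\pi^A_k=(1+\omega_k)/2$ goes to $A_s$, and the remaining fraction $\pi_k^B$ goes to $B_s$. At either station it passes through a *work class*, with service time $w_k$, and then a *hold class*, with service time $\varepsilon_k$. The two parts then merge.

For a data stream of age $j$, put $w_k=w(j)$, $c_k=c(j)$ and $c_k^+=c(j+1)$. For the clock, omit the work class and put $w_k=\omega_k=0$ and $c_k=c_k^+=\gamma$. Put $\varepsilon_k=\varepsilon$, except at age $d-1$, where the hold class is omitted and $\varepsilon_k=0$. Then

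$$c_k=c_k^++\tfrac12w_k,\qquad \sum_kc_k=1,\qquad\sum_{k\text{ data}}c_k<6\eta. \tag{2}$$

The instruction determines $h_k$ and $\omega_k$. We specify the $\omega_k$ through the linear form $\ell(y)=\sum_k\omega_kw_ky_k$, and write $D_j(y)=y_{o,j}-y_{p,j}$. Unless stated otherwise, $h_k=\varepsilon$.

- *Free or reward:* $h_{p,0}=c(0)+\beta_s$ and $\ell=0$.
- *Comparison:* $h_{p,0}=h_{q,0}=\frac23c(0)$ and
$$\ell(y)=2c(1)\kappa\,\big(D_i(y)-D_j(y)\big)+\tfrac13w(0)(y_{p,0}-y_{q,0}).$$
- *Test:* with a rational $\kappa_s>0$ so small that all $|\omega_k|\le1/3$,
$$\ell(y)=\kappa_s\Big[\sum_{j=1}^{d-1}\psi_jD_j(y)-\psi_0\Big(\gamma y_{o,0}+\sum_{k\text{ data}}c_k^+y_k\Big)\Big].$$

In all cases $1/3\le\pi_k^A\le2/3$. The stations $L_i$ have traffic intensity $\theta$ and the others have less, so the load is $\theta$.

The stations $G_s$, $A_s$, $B_s$ form the *core*. Whatever the value of $\theta$, each stream enters the core at a rate of at most one. Even at rate one, every core station has traffic intensity less than one. Each core station is therefore empty at arbitrarily large times.

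### 4.2 Bounds for the busy periods

Fix a work-conserving trajectory of the core, with arbitrary inputs of rate at most one. A *cut* is a pair $(s,t)$ such that $G_s$ is empty at time $t$. For a stream $k$ crossing stage $s$, let $x_k$ be the amount that is in the core and has not yet reached $G_s$. This is zero for the four streams that begin at stage $s$. Let $x_*$ be the corresponding amount of clock $s-1$. The *value* of the cut is

$$V(x)=\gamma x_*+\sum_kc_kx_k .$$

Consider a cut $(s+1,t)$. Index its vector $x^+$ by the streams crossing stage $s$, so that its value is $V^+=\sum_kc_k^+x_k^+$. When $x^+$ is read as a vector for stage $s+1$, as in $D_j(x^+)$, all ages increase by one.

For $X\in\{A,B\}$, let $t^X$ be the last time up to $t$ at which $X_s$ is empty. Let $\hat t^X$ be the last time up to $t^X$ at which $G_s$ is empty. The cuts $(s,\hat t^X)$ are the *predecessors* of $(s+1,t)$. Any fixed number of such backward moves is possible for large $t$, and the times reached tend to infinity with $t$.

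Let $x^X$ be the vector of the predecessor, $\tau^X=t-\hat t^X$, and $y^X_k=x_k^X+\tau^X$. Let $f_k^X$ be the amount of stream $k$ that leaves $G_s$ during $[\hat t^X,t^X]$. Let $g_k^X$ be the amount that leaves $X_s$ during $[t^X,t]$. Both lie in $[0,y_k^X]$.

Station $G_s$ is busy on $(\hat t^X,t^X]$, and it serves at most $x_*^X+t^X-\hat t^X$ units of clock $s-1$ in this interval. Rearranging the resulting inequality gives

$$t^X-\hat t^X\le\gamma x_*^X+\sum_kh_kf_k^X. \tag{3}$$

Station $X_s$ is empty at $t^X$ and busy on $(t^X,t]$. In this interval it receives at most $\pi_k^X(y_k^X-f_k^X)$ units of stream $k$. Hence

$$t-t^X\le\sum_k\pi_k^Xw_k(y_k^X-f_k^X)+\sum_k\varepsilon_kg_k^X. \tag{4}$$

Counting separately the fluid that has still to leave $A_s$ and $B_s$, we obtain

$$x_k^+\le\sum_X\big[\pi_k^X(y_k^X-f_k^X)-g_k^X\big]. \tag{5}$$

**Lemma 3** *Let $M$ bound the values of all cuts reached from $(s+1,t)$ in at most $d$ backward moves. Then $\tau^X\le6M$, and the data coordinates of $x^X$ and $x^+$ are at most $6dM$. If the two predecessors differ, then $V^+\le2M/3$.*

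**Proof:** For data streams, $h_k+w_k+\varepsilon_k\le5c_k$. Put

$$E^X=5\sum_{k\text{ data}}c_kx_k^X+32\eta\tau^X.$$

By (2)–(4),

$$t-t^X\le E^X,\qquad\tau^X\le\gamma x_*^X+E^X.$$

It follows that $\tau^X\le6V(x^X)\le6M$. By (5), $x_k^+\le\max_X(x_k^X+\tau^X)$, and induction on the age gives the bound $6dM$. Consequently, $E^X\le372\eta dM\le0.04M$.

Suppose that $\hat t^A<\hat t^B$; the other case is symmetric. Since $G_s$ is nonempty on $(\hat t^A,t^A]$, we have $\hat t^B>t^A$. Thus $\tau^B\le E^A\le0.04M$, while $\tau^A\le1.04M$. Applying (5) to the clock,

$$V^+\le\tfrac12(\tau^A+\tau^B)+36\eta dM\le\tfrac23M. \qquad\square$$

When the predecessors coincide, we drop the superscripts on $x$, $y$ and $\tau$, and put

$$V=V(x),\qquad\varphi_s=\sum_X\pi^X_{p,0}f^X_{p,0}.$$

The next lemma shows that a deviation from the instruction causes a proportional loss of value. Constants in $O(\cdot)$ can be computed from $\mathcal S$ and $N$, and do not depend on $\beta$.

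**Lemma 4** *If the predecessors coincide, then $V^+=V+\beta_s\varphi_s-\Delta$ for some $\Delta\ge0$. Moreover, the following hold with errors $O(\Delta)$.*

*(a) $D_1(x^+)=\varphi_s$, and $D_{j+1}(x^+)=D_j(x)$ for $1\le j\le d-2$.*

*(b) At a test, $\sum_{j\geq1}\psi_jD_j(x)=\psi_0V$.*

*(c) At a comparison, $\varphi_s=\kappa\max\{D_i(x)-D_j(x),0\}$.*

**Proof:** By (3)–(5), the following quantities are nonnegative:

$$\delta^X=\gamma x_*+\sum_k\big[\pi_k^Xw_ky_k+(h_k-\pi_k^Xw_k)f_k^X+\varepsilon_kg_k^X\big]-\tau,$$

$$\delta_k=y_k-\sum_X(\pi_k^Xf_k^X+g_k^X)-x_k^+ .$$

Using (2) and $y_k=x_k+\tau$, we obtain the identities

$$V-V^+=\frac{\delta^A+\delta^B}2+\sum_kc_k^+\delta_k+\sum_{X,k}\Big(c_k^+-\frac{\varepsilon_k}2\Big)g_k^X+\sum_{X,k}\Big(\pi_k^Xc_k-\frac{h_k}2\Big)f_k^X, \tag{6}$$

$$\delta^A-\delta^B=\ell(y)+\sum_k\big[(h_k-\pi_k^Aw_k)f_k^A-(h_k-\pi_k^Bw_k)f_k^B+\varepsilon_k(g_k^A-g_k^B)\big]. \tag{7}$$

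All coefficients in (6) are positive, with three exceptions.

- At age $d-1$, the coefficients of $\delta_k$ and $g_k^X$ vanish. These variables play no further role.
- At a free or reward stage, $f^A_{p,0}$ and $f^B_{p,0}$ have coefficient $-\beta_s/2$.
- At a comparison, $u=f^B_{p,0}$ and $v=f^A_{q,0}$ have coefficient zero.

This proves the formula for $V^+$. It also shows that every variable with a positive coefficient is $O(\Delta)$. Part (a) now follows from the definition of $\delta_k$.

At a test, (7) gives $\ell(y)=O(\Delta)$. We have $D_j(y)=D_j(x)$. The factor multiplying $\psi_0$ in $\ell(y)$ equals $\sum_kc_k^+y_k$, which is $V^++O(\Delta)=V+O(\Delta)$. This proves (b).

At a comparison, $y_{p,0}=y_{q,0}=\tau$ and $\frac23c(0)-\frac13w(0)=\frac23c(1)$. Hence (7) gives

$$\tfrac13(u-v)=\kappa\big(D_i(x)-D_j(x)\big)+O(\Delta).$$

The vectors $f^A$ and $f^B$ are cumulative departures measured from the same instant, so one dominates the other. Therefore $u\le f^A_{p,0}$ or $v\le f^B_{q,0}$, and in either case $\min\{u,v\}=O(\Delta)$. Since $\varphi_s=u/3+O(\Delta)$, part (c) follows. □

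### 4.3 Sufficient conditions for stability

**Theorem 1 (Sufficient conditions for stability)** *From $\mathcal S$ and $N$ one can compute a rational $\beta_0\in(0,\varepsilon]$ with the following property. If $\mathcal S$ is mortal and $0\le\beta\le\beta_0$, then $\mathcal N(\mathcal S,N,\beta)$ is stable at every load $\theta<1$. At each such load, the emptying time is at most a constant times $|Q(0)|$.*

**Proof:** We first show that there is an $n_0$ with the following property. If $M$ bounds the value of a cut and of all cuts within $n_0+d$ backward moves of it, then the cut has value at most $3M/4$.

Assume $M>0$. Move backwards as long as the current value exceeds $2M/3$, but at most $n_0$ times. By Lemma 3, the two predecessors coincide at every move. List the values in forward order as $V_0,\dots,V_n$, so that $V_i>2M/3$ for $i\ge1$. Let $\bar\Delta$ be the sum of the losses $\Delta$ along this chain, and let $F$ be the sum of $\varphi_s$ over its reward stages. Then

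$$V_n=V_0+\beta F-\bar\Delta .$$

Consider the complete rounds of the chain that begin after its first cut. For the $\nu$th such round, let $W_\nu$ be the value at its beginning. Let $z_\nu$ be the vector of the numbers $4\varphi_s/W_\nu$ at its free stages. Since $\varphi_s\le\tau\le6M$, these numbers lie in $[0,36]$.

By Lemma 4, all instructions of a round hold up to a constant times the losses in that round and the preceding one, with the links of the first round disregarded. The value changes only through losses and through the terms $\beta_s\varphi_s$. Therefore the violations of $(z_\nu)$ satisfy

$$M\sum_\nu\zeta_\nu=O(\bar\Delta+\beta F). \tag{8}$$

At most two reward stages lie outside these rounds. The last test of each round thus gives

$$F\le12M+\tfrac14M\sum_\nu r_\nu+O(\bar\Delta).$$

By Lemma 2(b) and (8), $F\le K(M+\bar\Delta+\beta F)$. The constant $K$ can be computed from $\mathcal S$ and $N$ without knowing whether $\mathcal S$ is mortal. Put $\beta_0=\min\{\varepsilon,1/(20K)\}$. Then $\beta F\le(M+\bar\Delta)/19$, and

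$$0\le V_n\le V_0+\tfrac1{19}M-\tfrac{18}{19}\bar\Delta .$$

In particular, $\bar\Delta\le10M/9$. By (8), $\sum_\nu\zeta_\nu$ is bounded independently of $n$, so Lemma 2(a) bounds $n$. Take $n_0$ larger than this bound. The chain must then have stopped because $V_0\le2M/3$, and $V_n\le3M/4$ follows.

We next show that the core empties. The values of cuts are bounded on bounded time intervals. By the property just proved, they are bounded for all time, and their upper limit is at most $3/4$ of itself. They therefore tend to zero.

The bound $\tau^X\le6V(x^X)$ did not use the emptiness of $G_{s+1}$, so it holds at every large $t$. The same argument, applied to (3) alone, bounds the elapsed busy period of $G_s$. All elapsed busy periods in the core thus tend to zero. Since inflow rates are bounded, the contents of the core tend to zero.

Trajectories of the core with inputs of rate at most one are uniformly Lipschitz. Their set is closed under time shifts, scaling and locally uniform limits, so we can apply the argument of Stolyar [19]. By compactness, there is a $t_0$ such that a trajectory with initial content at most 1 has content less than $1/2$ at some time in $[1,t_0]$. By scaling and iteration, it reaches zero by time $2t_0$. By the same iteration at arbitrarily small scales, it stays there.

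It remains to treat the other stations. Once the core is empty, each clock reaches its station $H_s$ at a rate of at most one. Let $W$ be the work waiting in the clock classes of the stations $H_s$, plus all the service that the reserves still require from these stations. At almost every time, the contributions to $\dot W$ are as follows:

- External arrivals contribute $4\theta N^2\varepsilon\le1/8$.
- Each nonempty $H_s$ contributes at most $3/4-1$.
- Each empty $H_s$ contributes at most zero.

Hence $\dot W\le-1/8$ while $W>0$. After $W$ vanishes, each $L_i$ receives fluid at rate $4\theta<4$, and it empties as well. All these times are at most proportional to $|Q(0)|$. □

### 4.4 Necessary conditions for stability

We now show that the network can execute the program exactly when $\theta\in[3d/N,1)$.

Call a vector $x$ for stage $s$ *regular* if $V=V(x)>0$ and $V/2\le x_k\le2jV$ for every data stream $k$ of age $j\ge1$. Let $\Omega_s(x)$ be the set of states that satisfy the following conditions.

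(i) The hold classes of $A_{s-1}$ and $B_{s-1}$ together contain at least $x_k$ of each such stream $k$, and at least $x_*$ of clock $s-1$.

(ii) For $1\le j\le N$, station $H_{s-1}$ contains at least $2\theta jV$ of reserve $s-j$.

(iii) For $1\le j\le d-1$, station $L_{s-j}$ contains at least $6(d-j)V$.

**Lemma 5** *Let $\theta\in[3d/N,1)$ and let $x$ be regular. Suppose that $\varphi\in[0,V/4]$ satisfies instruction $s$, with $D_j(x)$ in place of $\varphi_{s-j}$. Then there is a regular $x^+$ with*

$$V^+=V+\beta_s\varphi,\qquad D_1(x^+)=\varphi,\qquad D_{j+1}(x^+)=D_j(x)\quad(1\le j\le d-2),$$

*such that every state in $\Omega_s(x)$ has a work-conserving trajectory to $\Omega_{s+1}(x^+)$. Its duration lies in $[0.9V,1.1V]$, and $|Q(t)|\ge V$ along it.*

**Proof:** At a comparison we assume $D_i(x)\ge D_j(x)$. The other case is obtained by exchanging $(p,A)$ with $(q,B)$ and using $\kappa(D_j(x)-D_i(x))$ in place of $\varphi$. This number is at most $4d\kappa V\le V/4$.

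Set all $f_k^X$ and $g_k^X$ to zero, with these exceptions. At a free or reward stage, $f^A_{p,0}=f^B_{p,0}=\varphi$. At a comparison, $f^B_{p,0}=3\varphi$. Define $\tau$ by the linear equation $\delta^A+\delta^B=0$, and define $x^+$ by $\delta_k=0$.

Identity (6) gives $V^+=V+\beta_s\varphi$. Identity (7) and the instruction give $\delta^A=\delta^B$, so both are zero. Regularity of $x$ and the equation for $\tau$ give

$$0.99V\le\gamma x_*\le\tau\le\frac{1+\eta}{1-3\eta}V\le1.1V.$$

Since $x_k+\tau-V/4\le x_k^+\le x_k+\tau$, the vector $x^+$ is regular. The formulas for $D_j(x^+)$ are immediate.

We use three phases, each with constant service rates. A phase is feasible if no station is overloaded and the final queue lengths are nonnegative. Fluid that we do not mention is left unserved.

Throughout the three phases, $L_{s-d+1},\dots,L_s$ work at full rate, and $H_s$ works at full rate on clock $s-1$. New fluid of clock $s-1$, and of the streams crossing stage $s$, is passed through the earlier stages as it arrives. New arrivals to the reserves are passed on as far as $H_s$.

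*Phase 1* has length $\gamma x_*$. The fluid in (i) is moved to $G_s$, and the fluid in (ii) is moved to its next class. Station $G_s$ serves $(1+\gamma)x_*$ units of clock $s-1$, which occupies it fully. By the choice of $\eta$ and $\varepsilon$, none of the stations that pass fluid on is overloaded.

*Phase 2* has length $h_{p,0}f^B_{p,0}$, possibly zero. Station $G_s$ serves clock $s-1$ at rate one and serves $f^B_{p,0}$ units of $(p,0)$. This again occupies it fully. The fluid is available because $f^B_{p,0}\le3V/4\le\gamma x_*$. At a comparison, the part routed to $A_s$ brings work $\frac23w(0)f^B_{p,0}$. This is at least the length of the phase, and $A_s$ works on it throughout. The rest of this early output is disregarded.

*Phase 3* takes the remainder of the time $\tau$. Station $G_s$ passes on the crossing streams, and $A_s$ and $B_s$ serve only their work classes. The equations $\delta^A=\delta^B=0$ say that both stations are fully occupied and finish exactly at the end.

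The length of this phase is $\sum_k\pi_k^Bw_k(y_k-f_k^B)$. The three data streams of age zero alone contribute at least $w(0)\tau$ to this sum. The work required of $G_s$ is at most

$$\frac{4w(0)\tau}{3(1+\gamma)}+\varepsilon(3d+1)\,2dV<w(0)\tau,$$

so $G_s$ is not overloaded.

We check the supplies. Station $H_s$ receives $(1+\gamma)x_*\ge1.9V$ units of clock in Phase 1, and needs only $4\tau/3\le1.5V$ in all. Station $L_s$ receives $2\theta NV\ge6dV$ in Phase 1. Since $\beta\le1/(4N)$, we have

$$6(d-j)V-4\tau\ge6(d-j-1)V^+\qquad(0\le j<d),$$

$$2\theta jV+4\theta\tau\ge2\theta(j+1)V^+\qquad(0\le j<N).$$

Thus the phases are feasible, and the final state lies in $\Omega_{s+1}(x^+)$.

At the end of each phase, all fluid needed later is at stations that did not idle during that phase. We may therefore apply Lemma 1 to the phases in turn. Station $L_{s-1}$ contains at least $V$ throughout. □

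**Theorem 2 (Necessary conditions for stability)** *Let $\theta\in[3d/N,1)$ and $\beta\in[0,\varepsilon]$. If $\mathcal S$ is not mortal, then $\mathcal N(\mathcal S,N,\beta)$ is unstable at load $\theta$. If $\mathcal S$ has a loop and $\beta>0$, the network is divergent at load $\theta$.*

**Proof:** Any numbers $D_j\in[0,1/4]$ are stored by a regular vector with $V=1$. Indeed, take $x_{o,j}=x_{q,j}=j$ and $x_{p,j}=j-D_j$, and choose $x_*$ accordingly.

Given an infinite path, store its first step in this way as the preceding round. Execute the later steps by Lemma 5, with zero rewards. Then $|Q(t)|\ge1$ for all $t$.

Given a loop of length $m$, start with all stored numbers zero and execute the loop repeatedly, with the reward of Section 3.2. The unit $V$ changes only in the last round of each repetition. In that round $z^+$ and $b^+$ are zero, so the next link tests hold despite the change. Each repetition takes time at most a constant times $V$ and multiplies $V$ by $1+\beta\lambda^m/4$. Since $|Q(t)|\ge V$, the trajectory grows linearly. □

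## 5 On the power of stability tests

Let $R_0$ bound the round lengths of the systems in Proposition 2 and of the two fixed systems in Section 6. Put $\Lambda=60R_0$.

Given $J>\Lambda$ and one of these systems, let $N$ be the largest multiple of $R$ with $5N\le J$. Then $N\ge J/10>3d$ and $3d/N\le\Lambda/J$. We add $J-5N$ isolated single-class stations without arrivals, so that the network has exactly $J$ stations. We can now prove the main theorem.

**Theorem 3** *Fix $J>\Lambda$. There is no decidable set of $J$-station fluid networks with rational data that*

1. *contains every network that is stable at all loads $\theta<1$, and*
2. *contains no network that is divergent at all loads $\theta\in[\Lambda/J,1)$.*

**Proof:** Given a Turing machine, compute the system $\mathcal S$ of Proposition 2 and then the network $\mathcal N(\mathcal S,N,\beta_0)$. If the machine outputs 0, the network is of the first kind, by Theorem 1. If it outputs 1, the network is of the second kind, by Theorem 2.

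A set as in the statement would thus give a decidable set of machines that contains all those with output 0 and none with output 1. No such set exists. By the recursion theorem, some machine would output 1 if it belongs to the set and 0 otherwise. □

**Corollary 1** *Fix $J>\Lambda$, and consider $J$-station networks with rational data.*

*(a) No algorithm computes, for every network, positive rationals $\theta_1\le\theta^*\le\theta_2$ with $\theta_2/\theta_1<J/\Lambda$.*

*(b) Every decidable sufficient condition for stability fails, at load $\Lambda/J$, for some network that is stable at all loads below one.*

*(c) Let $\theta_0\in[\Lambda/J,1)$ be rational. Every decidable necessary condition for stability holds, at load $\theta_0$, for some network that is divergent at all loads in $[\Lambda/J,1)$.*

**Proof:** Otherwise Theorem 3 is contradicted by the set of networks with $\theta_2\ge1$ in (a), and by the set of networks that satisfy the condition at the stated load in (b) and (c). □

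By Proposition 1, the ratio $J$ is achieved in (a) by the constant answer $[1/J,1]$. Part (b) applies to the linear program $G[0]$ of [2]. It applies equally to any other linear or semidefinite program that can be computed from the data, however large.

Theorem 3 has a stochastic counterpart. Give the network Poisson arrivals, exponential service times and independent routing. Allow preemptive policies that may split capacity and depend on the past. In part (b) below we follow a divergent fluid trajectory, as Gamarnik and Hasenbein [12] do.

**Corollary 2** *Theorem 3 holds for Markovian networks, with "stable" and "divergent" replaced by the following properties, respectively.*

*(a) The network is positive recurrent under every stationary work-conserving policy, and $Q(t)/t\to0$ almost surely under every work-conserving policy.*

*(b) For some work-conserving policy and initial state, $\limsup_{t\to\infty}|Q(t)|/t>0$ with positive probability.*

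**Proof:** If $\mathcal S$ is mortal, (a) follows from Theorem 1 by the theorems of Dai [6] and Chen [5].

Suppose that $\mathcal S$ has a loop. In each phase of Lemma 5, guarantee every nonempty class its planned share of capacity, and give unused capacity to any nonempty class. Fix a small $\delta>0$. By Kolmogorov's inequality, the arrival, service and routing processes stay within $\delta V$ of their means during a stage, except with probability $O(1/(\delta^2V))$.

On this event, every class receives at least its planned cumulative service, less $O(\delta V)$. To see this, use induction along the routes, which are acyclic. When a class was last empty, it had served its initial content and all its inflow. Since then it has received at least its planned share. At a fully occupied station the shares sum to one, so the cumulative services there are also at most $O(\delta V)$ above plan.

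All lower bounds in (i)–(iii) are at least a constant times $V$. The stage therefore ends in $\Omega_{s+1}((1-K'\delta)x^+)$, for a constant $K'$. The instructions are homogeneous, so we can continue from this scaled vector. For small $\delta$, the value still grows geometrically from one repetition of the loop to the next. If the initial value is large, the failure probabilities sum to less than one. This proves (b), and we conclude as in Theorem 3. □

## 6 On the power of convex Lyapunov functions and periodic trajectories

A search over all convex functions, or over all periodic trajectories, need not terminate. Theorem 3 therefore does not settle whether these certificates are complete. In this section we show that both can miss the critical load by a factor of order $J$.

**Theorem 4** *For every $J>\Lambda$ there is a $J$-station fluid network that is stable at all loads below one and has no Lyapunov function with convex sublevel sets at any load in $[\Lambda/J,1)$.*

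**Proof:** Let $\mathcal S$ have two coordinates, which form a listed pair and are both required to equal $1/2$. Let $z^-$ and $z^+$ be empty. This system has no steps, so it is mortal. By Theorem 1, $\mathcal N(\mathcal S,N,0)$ is stable at all loads below one.

Suppose that $\Phi$ is a Lyapunov function with convex sublevel sets at a load in $[\Lambda/J,1)$. Let $\Omega$ be the union of the sets $\Omega_s(x)$, where $s$ begins a round and $x$ is regular, has value one, and stores zero for $b^+$. These vectors $x$ form a compact set, so $\Omega$ is closed. Let $Q^0\in\Omega_s(x)$ minimize $\Phi$ over $\Omega$.

From $Q^0$, execute parts 1 and 2 of the round in two ways, with the vectors $(1,0)$ and $(0,1)$. Set the four extra coordinates to zero. Both vectors pass the test of the listed pair. Lemma 5 gives states $Q^1\in\Omega_{s'}(x^1)$ and $Q^2\in\Omega_{s'}(x^2)$ at which $\Phi$ is less than $\Phi(Q^0)$. By convexity, the same is true at their midpoint.

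Conditions (i)–(iii) are linear in $x$ and the state jointly. The midpoint therefore lies in $\Omega_{s'}((x^1+x^2)/2)$. The vector $(x^1+x^2)/2$ is regular, has value one, and stores $(1/2,1/2)$. It passes all the remaining tests of the round. By Lemma 5, a trajectory from the midpoint returns to $\Omega$, at a state where $\Phi$ is less than $\Phi(Q^0)$. This is a contradiction. □

The last example uses multiplication by two and three, in the manner of Kari's aperiodic tiles [15].

**Theorem 5** *For every $J>\Lambda$ there is a $J$-station fluid network that is unstable at all loads in $[\Lambda/J,1)$ and has no nonzero periodic work-conserving trajectory at any load below one.*

**Proof:** Let $\mathcal S$ represent the relation "$z^+=2z^-$ or $z^+=z^-/3$" on $[1/6,1]$. It has an infinite path: double when $z^-\le1/2$, and divide by three otherwise. It has no periodic path, since $2^i=3^j$ only for $i=j=0$. By Theorem 2, $\mathcal N(\mathcal S,N,0)$ is unstable at the stated loads.

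Consider a periodic trajectory at a load below one, extended to all real times. Let $M$ be the largest value of a cut, which is attained by periodicity. If $M=0$, the core is always empty. The last part of the proof of Theorem 1 then shows that the whole trajectory is zero.

Suppose that $M>0$, and move backwards from a cut of value $M$. By Lemmas 3 and 4, at every move the predecessors coincide, have value $M$, and give $\Delta=0$. In particular, (3) holds with equality. Each cut reached is thus followed by a busy period of its station $G_s$ of length at least

$$\gamma x_*\ge M-36\eta dM>M/2.$$

There are only finitely many such cuts modulo the period, so the backward chain eventually repeats. Its rounds have zero violation and give a periodic path of $\mathcal S$. This is a contradiction. □

## 7 Conclusions

For two stations, linear programs, convex Lyapunov functions and periodic trajectories each determine the critical load. For every $J>\Lambda$, we have shown that each can miss it by a factor of order $J$, which is the largest order possible. The same holds for every test that always terminates. A computable guarantee of better order must therefore use additional structure of the network or restrict the policies.

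Our constant $\Lambda$ is large, and the construction uses proportional routing and widely different service times. We do not know the smallest number of stations for which the critical load cannot be approximated. We also do not know whether the results extend to re-entrant lines, or to the monotone stability region of [7].
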